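\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,textwidth=15cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}

\title{Reversal and failure of stochastic monotonicity\\ under the Lorenz order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under the star order, every sample inequality measure is stochastically monotone at every sample size. We study how badly this can fail when only the Lorenz order is assumed. Let $G$ be a distribution on $(0,\infty)$ with finite mean and a density satisfying $g(y)\sim cy^{a-1}$ at the origin, and let $n\geq2$. We prove that some distribution strictly more unequal than $G$ makes \emph{all} inequality measures of $n$ observations stochastically \emph{smaller} if and only if $n\leq1+1/a$. Above this threshold, not even the Gini index or the coefficient of variation alone can be reversed. We also show that the set of sample sizes at which dominance holds is arbitrary. For every $A\subset\{2,3,\ldots\}$, we construct a Lorenz ordered pair for which all inequality measures are stochastically ordered when $n\in A$, while at each other $n\geq2$ dominance fails for every continuous measure that is minimal only at perfect equality. This pair can be taken arbitrarily close, in total variation, to a star ordered one.
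\end{abstract}

\textbf{Keywords}: Gini index, Greenwood statistic, Lorenz order, star order, stochastic majorization.

\section{Introduction}

The inequality of a population $F$ is usually reported through a plug-in estimate $I(\F_n)$, where $\F_n$ is the empirical distribution of a random sample and $I$ is isotonic with respect to the Lorenz order $\geq_L$. One would like a more unequal population to give stochastically larger estimates, since this is what makes a one-sided test based on $I$ unbiased at a fixed sample size.

\citet[Corollary 1]{lao} proved that $I(\F_n)\geq_{st}I(\G_n)$, for all such $I$ and all $n$, when $F$ dominates $G$ in the star order, which is stronger than the Lorenz order. Their result contains that of \cite{akp} on the Greenwood statistic, and the underlying majorization inequality goes back to \cite{mop}. Further sufficient conditions were given by \cite{baz} for estimators of variability, and by \cite{skowronek} for a modified Greenwood statistic. In their Subsection 3.3, \cite{lao} ask whether the star order may be replaced by the Lorenz order. They answer negatively with two six-point distributions, for which the simulated distribution functions of the sample Gini index cross at $n=3,4,5$.

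That example leaves room for two weaker extensions. First, the Lorenz order might still forbid dominance in the wrong direction. Second, the failure might concern only small samples or particular indices, or dominance at some sample sizes might force it at others. We determine exactly when the first extension holds, for baseline densities with power behavior at the origin, and we show that the second does not hold. We are not aware of earlier results on either question.

Our main result is Theorem~\ref{threshold} in Section~\ref{sec:main}. Let $G$ have finite mean and a density with $g(y)\sim cy^{a-1}$ as $y\to0$. Then a strictly more unequal population can make every inequality measure of $n\geq2$ observations stochastically smaller if and only if $n\leq1+1/a$. Strictly below the threshold, the probabilities of exceeding any level, from the value at perfect equality upwards, can all be reduced by an arbitrary common factor. At the threshold, reversal is possible but no such factor can be gained. Above it, neither the Gini index nor the coefficient of variation can be reversed. The construction hides most of the mean in rare large values, an idea familiar from \cite{bahadur}. By itself, this idea gives only an approximate reversal, because the samples that do contain a large value are extremely unequal. For an exact reversal, those samples must be matched by samples from $G$ in which $n-1$ observations are very small, and this produces the threshold.

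In Section~\ref{sec:sizes} we show that every set of sample sizes $n\geq2$ is the dominance set of some Lorenz ordered pair, and that dominance can be made to fail for all the usual indices at once outside that set. Section~\ref{sec:tests} gives the consequences for tests.

\section{Main results}
\label{sec:main}

Throughout, $n\geq2$, and $X$ and $Y$ are strictly positive random variables with distribution functions $F$ and $G$ and finite means $\mu_X$ and $\mu_Y$. Random samples are denoted by $\bX=(X_1,\ldots,X_n)$ and $\bY=(Y_1,\ldots,Y_n)$, and their empirical distributions by $\F_n$ and $\G_n$. We identify a vector $x\in(0,\infty)^n$ with its empirical distribution, so that $I(\bX)=I(\F_n)$. We write $\bar x$ for its mean, $x_{(n)}$ for its largest coordinate, and $\mathbf 1=(1,\ldots,1)$.

The Lorenz curve of $F$ is $L_F(p)=\mu_X^{-1}\int_0^pF^{-1}(u)\,du$. We write $F\geq_LG$ if $L_F\leq L_G$, and $F>_LG$ if, in addition, $F$ is not a rescaling of $G$. The star order $F\geq_*G$ means that $F^{-1}/G^{-1}$ is nondecreasing on $(0,1)$. The Gini index is $\Gamma(F)=1-2\int_0^1L_F(p)\,dp$, and $CV$ denotes the coefficient of variation.

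\subsection{Comparing samples}

\begin{definition}
Let $\mathcal I_n$ be the class of Borel functions $I:(0,\infty)^n\to\R$ such that $x\geq_Ly$ implies $I(x)\geq I(y)$. Its elements are called \emph{inequality measures}. We write $F\succeq_nG$ if $I(\F_n)\geq_{st}I(\G_n)$ for every $I\in\mathcal I_n$.
\end{definition}

Each $I\in\mathcal I_n$ is symmetric and scale invariant, and its minimum is $I(\mathbf 1)$. The result of \cite{lao} says that $F\geq_*G$ implies $F\succeq_nG$ for all $n$. The relation $\succeq_2$ is the weak dispersion ordering of \cite{gw}, applied to $\log X$ and $\log Y$.

We use three standard facts.
\begin{enumerate}
\item[(a)] Let $\mu_X=\mu_Y=1$. Then $F\geq_LG$ if and only if $\E(X-t)_+\geq\E(Y-t)_+$ for all $t>0$, and if and only if there is a coupling with $\E(X\mid Y)=Y$ (\citealp{strassen}; \citealp[Section 3.A]{ss}).
\item[(b)] If $\phi>0$ is nondecreasing and $\phi(t)/t$ is nonincreasing, then $x\geq_L(\phi(x_1),\ldots,\phi(x_n))$ (\citealp{mop}; \citealp[Section 5.B]{moa}).
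\item[(c)] If real Borel functions of two random vectors are stochastically ordered, the vectors can be coupled so that these functions are ordered almost surely. It suffices to couple the two real variables by their quantiles, and then draw each vector from its conditional law.
\end{enumerate}

Let $R(x)=\max_ix_i-\min_ix_i$ and $D(x)=n^{-1}\sum_i|x_i-\bar x|$, and note that $D(x)\geq R(x)/n$. For a distribution, $R(F)$ is the diameter of the support and $D(F)=\E|X-\mu_X|$.

\begin{lemma}\label{range}
If $D(F)/\mu_X\geq2R(G)/\mu_Y$, then $F\geq_LG$. In particular, this holds for vectors.
\end{lemma}
\begin{proof}
The function $p-L_F(p)$ is concave, vanishes at $0$ and $1$, and has maximum $D(F)/(2\mu_X)$. It is therefore at least $\min(p,1-p)D(F)/(2\mu_X)$. The function $p-L_G(p)$ vanishes at $0$ and $1$ and has Lipschitz constant at most $R(G)/\mu_Y$. It is therefore at most $\min(p,1-p)R(G)/\mu_Y$.
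\end{proof}

\subsection{An obstruction to reversal}

One negative moment is enough to prevent dominance in the wrong direction. For a vector $x$ with sum $S$, put
\[
Q(x)=\frac{x_{(n)}}{S-x_{(n)}}=\max_i\frac{x_i}{S-x_i}.
\]
This is an increasing function of the largest share, so $Q\in\mathcal I_n$.

\begin{theorem}\label{obstruction}
Assume that $F>_LG$ and $\E[(Y_2+\cdots+Y_n)^{-1}]<\infty$. Then $CV(\G_n)\not\geq_{st}CV(\F_n)$. If, moreover, $G(y)>0$ for every $y>0$, then $\Gamma(\G_n)\not\geq_{st}\Gamma(\F_n)$.
\end{theorem}
\begin{proof}
Take $\mu_X=\mu_Y=1$, and let $I$ be either index. We shall find $\psi:(0,\infty)^n\to[0,\infty)$ such that
\begin{enumerate}
\item[(i)] $\psi$ is a nondecreasing function of $I$, and $\psi\leq n^2(1+Q)$;
\item[(ii)] $\psi$ is convex in each coordinate separately;
\item[(iii)] $\Phi(t)=\E\psi(t,Y_2,\ldots,Y_n)$ is strictly convex on $(0,\infty)$.
\end{enumerate}
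Let $T=Y_2+\cdots+Y_n$. Since $Q(t,Y_2,\ldots,Y_n)\leq t/T+T/t$ and $\E Q(\bY)\leq n\E T^{-1}$, property (i) makes $\Phi$ and $\E\psi(\bY)$ finite.

Suppose that $I(\G_n)\geq_{st}I(\F_n)$. By (a), take independent pairs $(X_i,Y_i)$ with $\E(X_i\mid Y_i)=Y_i$. Applying Jensen's inequality to one coordinate at a time, and then using (i), we get
\[
\E\psi(\bY)\leq\E\psi(X_1,Y_2,\ldots,Y_n)\leq\cdots\leq\E\psi(\bX)\leq\E\psi(\bY).
\]
Hence $\E\Phi(X_1)=\E\Phi(Y_1)<\infty$. By (iii), $X_1=Y_1$ almost surely, contradicting $F>_LG$. It remains to find $\psi$.

For the coefficient of variation, let $\psi=S^2/\sum_{i<j}x_ix_j$, so that $CV^2=n-1-2n/\psi$. The denominator of $\psi$ is at least $x_{(n)}(S-x_{(n)})$, and $S\leq nx_{(n)}$, so $\psi\leq n^2Q$. With $p=\sum_{i\geq2}x_i$ and $q=\sum_{2\leq i<j}x_ix_j<p^2$, we have
\[
\psi=\frac{(x_1+p)^2}{px_1+q},\qquad\frac{\partial^2\psi}{\partial x_1^2}=\frac{2(p^2-q)^2}{(px_1+q)^3}>0.
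\]
This gives (i)--(iii).

For the Gini index, let $M=\sum_{i<j}\min(x_i,x_j)$ and $h=S/M$, so that $\Gamma=(n-1-2/h)/n$. Put $\psi=\chi(h)$, where $\chi(h)=(h-2)_+^2/h$. The function $\chi$ is nondecreasing and convex, and it is strictly convex on $[2,\infty)$. Since $M\geq S-x_{(n)}$, we have $\psi\leq h\leq1+Q$, which gives (i).

As a function of $x_1$, $M$ is concave and piecewise linear, with slopes $k\in\{0,\ldots,n-1\}$. On each linear piece,
\[
\frac{\partial h}{\partial x_1}=\frac{1-kh}{M},\qquad\frac{\partial^2h}{\partial x_1^2}=\frac{2k(kh-1)}{M^2},
\]
and the first derivative jumps upwards where $k$ drops. Thus $h$, and hence $\psi$, is locally convex in $x_1$ where $h>1$. Since $\psi$ vanishes where $h<2$, (ii) follows.

Finally, fix $t_0>0$. With positive probability, $Y_2,\ldots,Y_n$ are all smaller than $t_0/n^2$. On this event, $h(t,Y_2,\ldots,Y_n)$ is affine, strictly increasing and larger than $2$ for $t\geq t_0$. Therefore $\Phi$ is strictly convex on $[t_0,\infty)$, which proves (iii).
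\end{proof}

The Greenwood statistic is an increasing function of $CV$, so the first assertion applies to it too.

\subsection{The exact threshold}

To construct reversals we need an upper tail that releases its share of the mean very slowly.

\begin{lemma}\label{slow}
Let $\beta,\epsilon\in(0,1)$, and let $d:[1,\infty)\to[0,\beta^2]$ be nonincreasing with limit $0$. There is a $C^1$ function $\Lambda$ on $[1,\infty)$, decreasing from $\Lambda(1)=1$ to $0$, such that
\begin{equation}\label{Lambda}
d(t)\leq\beta\Lambda(t),\qquad\Lambda(\sqrt t)\leq2\Lambda(t),\qquad-t\Lambda'(t)\leq\epsilon\Lambda(t).
\end{equation}
\end{lemma}
\begin{proof}
Choose $1=T_0<T_1<\cdots$, tending to infinity, with $d(T_j)\leq\beta^22^{-j}$. Choose $\epsilon_j\in(0,\epsilon]$ with $1+\epsilon_j\log T_j\leq1/\beta$, and set
\[
\Lambda(t)=\sum_{j\geq1}\frac{2^{-j}}{1+\epsilon_j\log t}.
\]
The last two inequalities in \eqref{Lambda} hold term by term. If $T_{j-1}\leq t\leq T_j$, the terms of index at least $j$ give $\beta\Lambda(t)\geq\beta^22^{-(j-1)}\geq d(t)$.
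\end{proof}

We extend $\Lambda$ by the value $1$ on $(0,1)$. Then $t\Lambda(t)$ is nondecreasing on $(0,\infty)$.

\begin{theorem}\label{threshold}
Let $G$ have finite mean and a density $g$ with $g(y)\sim cy^{a-1}$ as $y\to0$, where $a,c>0$. For $n\geq2$, there exists $F>_LG$ with $G\succeq_nF$ if and only if $n\leq1+1/a$. More precisely:
\begin{enumerate}
\item If $n>1+1/a$, no $F>_LG$ satisfies $\Gamma(\G_n)\geq_{st}\Gamma(\F_n)$ or $CV(\G_n)\geq_{st}CV(\F_n)$.
\item If $a\leq1$ and $\eta\in(0,1)$, there is a single $F>_LG$, with $\Gamma(F)>1-\eta$, such that $G\succeq_nF$ for all $2\leq n\leq1+1/a$. For all $2\leq n<1+1/a$, it also satisfies
\begin{equation}\label{factor}
P(I(\F_n)>z)\leq\eta\,P(I(\G_n)>z)\quad\text{for every }I\in\mathcal I_n\text{ and }z\geq I(\mathbf 1).
\end{equation}
\item If $n=1+1/a$, no $F\geq_LG$ satisfies \eqref{factor} with $\eta<1$.
\item If $a\leq1$ and $yg(y)$ is bounded, there is an absolutely continuous $F>_LG$ such that $G\succeq_nF$ for all $2\leq n\leq1+1/a$.
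\end{enumerate}
\end{theorem}

\begin{proof}
We normalize all means to $1$, which changes $c$ but not $a$, and write $b=a(n-1)$.

\medskip\noindent\emph{Parts 1 and 3.}
The probability $P(Y_2+\cdots+Y_n\leq y)$ lies between $G(y/(n-1))^{n-1}$ and $G(y)^{n-1}$, so it has exact order $y^b$ as $y\to0$. Thus, for $p>0$, the moment $M_p=\E[(Y_2+\cdots+Y_n)^{-p}]$ is finite if and only if $p<b$. Part 1 now follows from Theorem~\ref{obstruction}.

Let $b=1$ and $0<p<1$, and suppose that $F\geq_LG$ satisfies \eqref{factor}. Since $Q(\mathbf 1)\leq1$, integrating tail probabilities gives $\E Q(\bX)^p\leq1+\eta\E Q(\bY)^p$. Also,
\[
Q(x)^p\leq\sum_i\Bigl(\frac{x_i}{S-x_i}\Bigr)^p\leq Q(x)^p+n-1,
\]
and $\E[(X_2+\cdots+X_n)^{-p}]\geq M_p$ by (a) and Jensen's inequality. Consequently,
\[
nM_p\,\E X^p\leq n+\eta\,nM_p\,\E Y^p.
\]
As $p\uparrow1$, we have $M_p\to\infty$ by Fatou's lemma, while $\E X^p$ and $\E Y^p$ tend to $1$. Hence $\eta\geq1$, which proves part 3.

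\medskip
For the rest of the proof, let $N=\lfloor1+1/a\rfloor$ and $2\leq n\leq N$, so that $b\leq1$. The letter $C$ denotes constants that depend only on $a$ and $c$.

\medskip\noindent\emph{Step 1: ratios to the maximum.}
If $x$ has a unique largest coordinate, let $r(x)\in(0,1)^{n-1}$ list the other coordinates, in their original order, divided by the largest. Then $I(x)=I(1,r(x))$ for $I\in\mathcal I_n$. For $r\in(0,1)^{n-1}$, put
\[
t=t(r)=\frac1{\max_ir_i}>1,\qquad\sigma(dr)=nc^{n-1}\prod_ir_i^{a-1}\,dr.
\]
Let $\bZ$ consist of $n$ independent copies of $Z$. Suppose that the law of $Z$ has density $cx^{a-1}v(x)$ on a Borel set $K$, and set $v=0$ outside $K$. Let $E$ be a permutation invariant Borel set. On the event that $\bZ\in E$ and its $n-1$ smallest coordinates lie in $K$, the law of $r(\bZ)$ has $\sigma$-density
\begin{equation}\label{shape}
\E\Bigl[Z^b\prod_iv(r_iZ);\ Z\cdot(1,r)\in E\Bigr].
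\end{equation}
To see this, fix the position and the value $Z$ of the maximum, and substitute $r_iZ$ for the other coordinates.

Write $g(y)=cy^{a-1}u(y)$, so that $u(0+)=1$, and define
\[
u_-(y)=\min\Bigl\{1,\inf_{x\leq y}u(x)\Bigr\},\qquad\omega(y)=\min\Bigl\{\tfrac14,\sup_{x\leq y}|u(x)-1|\Bigr\}.
\]
Let $\gamma$ be the law of $r(\bY)$. By \eqref{shape}, $d\gamma/d\sigma\geq\E[Y^bu_-(Y/t)^{n-1}]$. Put
\[
m=\min_{2\leq n\leq N}\E[Y^{a(n-1)}u_-(Y)^{n-1}]>0,\qquad e(t)=1-\E[Yu_-(Y/t)^{N-1}].
\]
Since $b=1$ forces $n=N$, we obtain
\begin{equation}\label{lower}
\frac{d\gamma}{d\sigma}\geq m\quad\text{always},\qquad\frac{d\gamma}{d\sigma}\geq1-e(t)\quad\text{if }b=1.
\end{equation}
The function $e$ is nonincreasing, satisfies $e(1)<1$, and tends to $0$ by monotone convergence. The same three properties hold for
\[
d(t)=\max\bigl\{e(t),\ \E(Y-t)_+,\ \omega(t^{-1/2})^{1/2}\bigr\},\qquad t\geq1.
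\]
Fix $\beta\in(0,1)$ with $d(1)\leq\beta^2$. So far, everything depends only on $G$.

\medskip\noindent\emph{Step 2: the distribution $F$.}
We choose first $s>0$ small, depending on $G$ and $\eta$, and then $\epsilon>0$ small, depending also on $s$. In particular, we require
\[
s<\tfrac14,\quad\omega(s)<\tfrac14,\quad\sup_{y\leq2s}yg(y)\leq\tfrac12,\quad G(s)+\epsilon\leq\tfrac12,\quad\epsilon\leq\min\{c,P(Y>1)\},
\]
and $(1-2s)(1-\epsilon)\geq\beta$. Here $P(Y>1)>0$, because $Y$ has a density and mean $1$. Let $\Lambda$ be given by Lemma~\ref{slow}. There is one more parameter, $\theta\in[0,1]$, and the choices of $s$ and $\epsilon$ will not depend on it.

Let $V$ have density $1/(x\log2)$ on $[1,2]$, and let $J=[s,2s]$. Define $F$ as the sum of three parts:
\begin{itemize}
\item the density $g$ on $(0,s)$;
\item mass $\pi$ on $J$, distributed as $sV^\theta$;
\item the density $-\lambda\Lambda'(x)/x$ on $(1,\infty)$.
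\end{itemize}
For $\lambda\in[0,1]$, the last part has mass at most $\epsilon$ by \eqref{Lambda}. We let $\pi$ be the remaining mass, so $\pi\geq1/2$. The last part contributes $\lambda$ to the mean, and the first two together contribute at most $2s$. By continuity, some $\lambda\in[1-2s,1]$ gives $\mu_X=1$. For $x\geq1$,
\begin{equation}\label{tail}
\E[X;X>x]=\lambda\Lambda(x),\qquad xP(X>x)\leq\epsilon\lambda\Lambda(x).
\end{equation}

We check that $F>_LG$. On $(0,s)$ we have $F=G$. For $x\in J$,
\[
F(x)-G(s)\geq\tfrac12P(sV\leq x)\geq\tfrac12\log(x/s)\geq G(x)-G(s).
\]
On $[2s,1]$ we have $F\geq1-\epsilon\geq G$. Thus $F\geq G$ on $(0,1]$. As the means are equal, this gives $\E(X-x)_+\geq\E(Y-x)_+$ for $x\leq1$. For $x\geq1$, \eqref{tail} and \eqref{Lambda} give
\[
\E(X-x)_+\geq(1-\epsilon)\lambda\Lambda(x)\geq\beta\Lambda(x)\geq\E(Y-x)_+.
\]
So $F\geq_LG$ by (a). Moreover, $L_F(1-\epsilon)\leq2s$, whence $\Gamma(F)\geq1-4s-2\epsilon$. For small $s$ and $\epsilon$, this exceeds both $1-\eta$ and $\Gamma(G)$. In particular, $F>_LG$.

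\medskip\noindent\emph{Step 3: a more unequal sample.}
Define $\tilde X$ as $X$, $sV$ or $2^{1-\theta}X$, according to whether $X$ is drawn from the first, second or third part of $F$. Then $X=\phi(\tilde X)$, where
\[
\phi(x)=\begin{cases}x,&x<s,\\ s(x/s)^\theta,&x\in J,\\ 2^{\theta-1}x,&x>2s.\end{cases}
\]
By (b), the corresponding samples satisfy $\tilde{\bX}\geq_L\bX$.

Partition $(0,\infty)^n$ into three sets. In $E_0$, all coordinates lie in $J$. In $E_1$, none of the $n-1$ smallest coordinates lies in $J$. The remaining vectors form $E_2$. Membership depends only on the numbers of coordinates below, in and above $J$, so $\bX$ and $\tilde{\bX}$ lie in the same set. Put $\bW=\bX$ on $E_1$ and $\bW=\tilde{\bX}$ on $E_2$, and let $\kappa$ be the law of $r(\bW)$ restricted to these two events. The total mass of $\kappa$ is $1-\pi^n$. Writing $\bV^\theta$ for a sample from $V^\theta$, we have, for $I\in\mathcal I_n$ and $z\in\R$,
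\begin{equation}\label{split}
P(I(\bX)>z)\leq\kappa\{r:I(1,r)>z\}+\pi^nP(I(\bV^\theta)>z).
\end{equation}
Let $k_1$ and $k_2$ be the $\sigma$-densities of the parts of $\kappa$ that come from $E_1$ and $E_2$. We shall prove that
\begin{equation}\label{domination}
\kappa\leq\eta\gamma\quad\text{if }b<1,\qquad\kappa\leq\gamma\quad\text{if }b=1.
\end{equation}

\medskip\noindent\emph{Step 4: the density $k_2$.}
The variable $\tilde X$ has a density $cx^{a-1}\tilde v(x)$, with $\tilde v\leq2$ outside $J$ and $\tilde v\leq Cs^{-a}$ everywhere. We use \eqref{shape} with $Z=\tilde X$ and $E=E_2$. The maximum of a vector in $E_2$ lies in $J$ or above $J$.

If the maximum lies in $J$, so does the second largest coordinate. Hence $t\leq2$ and $\Lambda(t)\geq1/2$. Also, some coordinate lies below $s$. The contribution of this case is therefore at most
\[
(2s)^b\cdot2(Cs^{-a})^{n-2}\,\mathbf 1_{\{t\leq2\}}\leq Cs^a\Lambda(t).
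\]

If the maximum lies above $J$, then $X>1$, $\tilde X^b\leq2X$, and $r_i\tilde X\in J$ for some $i$. The last condition gives $z_i\leq X\leq4z_i$, where $z_i=s/(2r_i)\geq st/2$. By \eqref{Lambda} and the monotonicity of $x\Lambda(x)$,
\[
\E[X;\ X>1,\ z_i\leq X\leq4z_i]\leq\epsilon\Lambda(st/2)\log4\leq C\epsilon s^{-1}\Lambda(t).
\]
The product in \eqref{shape} is at most $Cs^{-b}\leq Cs^{-1}$. Summing over $i$ and adding the first case, we find
\begin{equation}\label{k2}
k_2(r)\leq C(s^a+\epsilon s^{-2})\Lambda(t).
\end{equation}

\medskip\noindent\emph{Step 5: the density $k_1$.}
Apply \eqref{shape} to $X$, with $K$ the complement of $J$. This gives $k_1(r)=\E[X^b\prod_iv(r_iX)]$, where
\[
v\leq1+\omega\ \text{ on }(0,s),\qquad v=0\ \text{ on }[s,1],\qquad v\leq\epsilon/c\leq1\ \text{ on }(1,\infty).
\]
If $b<1$, then
\[
k_1(r)\leq2^{n-1}\E X^b\leq2^{n-1}\Bigl((2s)^b+\frac{\epsilon}{1-b}\Bigr).
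\]
Together with \eqref{k2}, this gives $k_1+k_2\leq\eta m$ for small $s$ and then small $\epsilon$. The first half of \eqref{domination} follows from \eqref{lower}.

Now let $b=1$. The largest of the numbers $r_iX$ is $X/t$. Hence $\prod_iv(r_iX)$ is at most $1+C\omega(X/t)$ if $X<st$, vanishes if $st\leq X\leq t$, and is at most $C\epsilon$ if $X>t$. By \eqref{tail},
\[
k_1(r)\leq1-\lambda\Lambda(t)+C\,\E[X\omega(X/t);X<st]+C\epsilon\Lambda(t).
\]
Splitting the expectation at $X=\sqrt t$, and using \eqref{Lambda} and the definition of $d$, we get
\begin{align*}
\E[X\omega(X/t);X<st]&\leq\omega(\min\{s,t^{-1/2}\})+\omega(s)\Lambda(\sqrt t)\\
&\leq\omega(s)^{1/2}\omega(t^{-1/2})^{1/2}+2\omega(s)\Lambda(t)\leq3\omega(s)^{1/2}\Lambda(t).
\end{align*}
With \eqref{k2} and $\lambda\geq1-2s$, this yields
\[
k_1(r)+k_2(r)\leq1-\Bigl(1-2s-C\bigl(\omega(s)^{1/2}+s^a+\epsilon s^{-2}\bigr)\Bigr)\Lambda(t).
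\]
For small $s$ and then small $\epsilon$, the coefficient of $\Lambda(t)$ is at least $\beta$. Thus $k_1+k_2\leq1-\beta\Lambda(t)\leq1-e(t)$, and \eqref{lower} completes the proof of \eqref{domination}. Only finitely many $n$ are involved, so one choice of $s$ and $\epsilon$ serves for all of them.

\medskip\noindent\emph{Step 6: parts 2 and 4.}
For part 2, take $\theta=0$, so that $\bV^\theta=\mathbf 1$. If $z\geq I(\mathbf 1)$, the last term of \eqref{split} vanishes, and \eqref{domination} gives the required inequalities. If $z<I(\mathbf 1)$, both $I(\bX)$ and $I(\bY)$ exceed $z$ with probability one.

For part 4, take $0<\theta\leq1/(4N)$, so that $F$ is absolutely continuous. By \eqref{domination}, $\nu=(\gamma-\kappa)/\pi^n$ is a probability measure, and $\nu\leq2^n\gamma$. Let $\bZ=(1,r)$, where $r$ has law $\nu$, and let $g^*=\sup_yyg(y)$. For $0<x\leq1/2$,
\[
P(R(\bZ)\leq x)\leq2^nP\bigl(\min_iY_i\geq(1-x)\max_iY_i\bigr)\leq2^nn(2g^*x)^{n-1}.
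\]
On the other hand, $R(\bV^\theta)\leq\theta R(\bV)\leq\theta$, and the density of $V$ is at least $1/2$ on $[1,2]$. Therefore
\[
P(2nR(\bV^\theta)\leq x)\geq\Bigl(\frac{x}{4n\theta}\Bigr)^{n-1}\quad\text{for }0<x\leq2n\theta,
\]
and this probability equals $1$ for larger $x$. So $R(\bZ)\geq_{st}2nR(\bV^\theta)$ for all $n\leq N$, once $\theta$ is small enough.

The coordinates of $\bZ$ are at most $1$, those of $\bV^\theta$ are at least $1$, and $D\geq R/n$. By (c) and Lemma~\ref{range}, there is a coupling with $\bZ\geq_L\bV^\theta$. The right-hand side of \eqref{split} is then at most
\[
(\kappa+\pi^n\nu)\{r:I(1,r)>z\}=P(I(\bY)>z).\qedhere
\]
\end{proof}

The distributions $F$ constructed above have a finite mean but no finite moment of higher order, and the one in part 2 has an atom.

\section{Dependence on the sample size}
\label{sec:sizes}

Theorem~\ref{threshold} confines reversal to finitely many sample sizes. We now show that failure of dominance obeys no such restriction, even for distributions on $[1,2]$.

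\subsection{Arbitrary sets of sample sizes}

A constant index is always stochastically ordered, so a statement about failure needs some nondegeneracy.

\begin{definition}
We call $I\in\mathcal I_n$ \emph{sensitive} if, for every $\epsilon>0$, it is not constant on the set $\{x:1<\max_ix_i/\min_ix_i<1+\epsilon\}$.
\end{definition}

Every continuous $I\in\mathcal I_n$ that is minimal only at constant vectors is sensitive. This covers the Gini index, the generalized entropy indices, the coefficient of variation, the relative mean deviation and the relative range.

\begin{lemma}\label{ball}
Let $F$ have density $f$, let $t>0$, and put $C_0=8e^8$.
\begin{enumerate}
\item $P(R(\bX)\leq t)\leq nt^{n-1}\|f\|_n^n$, where $\|\cdot\|_n$ is the $L^n$ norm.
\item If every interval of length $t$ has $F$-probability at most $q$, then $P(D(\bX)\leq4t)\leq(C_0q)^{n-1}$.
\item If $F$ is uniform on an interval of length $\ell\geq t$, then $P(R(\bX)\leq t)\geq(t/\ell)^{n-1}$.
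\end{enumerate}
\end{lemma}
\begin{proof}
We have $P(R(\bX)\leq t)=n\int f(x)\bigl(\int_0^tf(x+y)\,dy\bigr)^{n-1}dx$. Part 1 follows from the inequalities of H\"older and Minkowski. In the uniform case, this probability equals $np^{n-1}-(n-1)p^n$ with $p=t/\ell$, which gives part 3.

For part 2, recall that the sum of absolute deviations is minimized at a sample median. Thus $D(\bX)\leq4t$ implies $\sum_i|X_i-X_j|\leq4nt$ for some $j$. For every $y$, we have $\E e^{-|X-y|/t}\leq2q\sum_{l\geq0}e^{-l}\leq4q$. Conditioning on $X_j$, using Markov's inequality and summing over $j$, we obtain the bound $ne^{4n}(4q)^{n-1}\leq(C_0q)^{n-1}$.
\end{proof}

\begin{theorem}\label{sets}
Let $A\subset\{2,3,\ldots\}$ and $\delta\in(0,1)$. There are absolutely continuous distributions $F\geq_LG$ on $[1,2]$, with possibly unbounded densities, such that:
\begin{enumerate}
\item $F\succeq_nG$ for every $n\in A$;
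\item $I(\F_n)\not\geq_{st}I(\G_n)$ for every $n\geq2$ outside $A$ and every sensitive $I\in\mathcal I_n$;
\item $F$ is within total variation distance $\delta$ of the uniform distribution $U$ on $[1,2]$, and $U\geq_*G$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $k\geq2$ we add a highly concentrated component, which governs the probability that $k$ observations are almost equal. It goes into $G$ if $k\in A$, and into $F$ otherwise. The components of $F$ are split into many pieces, so that they are invisible at coarser scales.

\medskip\noindent\emph{Construction.}
Let $A'=\{2,3,\ldots\}\setminus A$. Given integers $1=H_0<H_1<H_2<\cdots$, put $B_1=H_1/4$ and, for $k\geq2$,
\[
w_k=\delta2^{-k}H_k^{-(k-2)/(k-1)},\qquad B_k=w_k^{k/(k-1)}H_k=(\delta2^{-k})^{k/(k-1)}H_k^{1/(k-1)^2}.
\]
Choose the $H_k$ successively, so large that
\begin{equation}\label{growth}
B_k\geq2C_0kH_{k-1}^2,\qquad k\geq1.
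\end{equation}
Note that $\sum_{k\geq2}w_k\leq\delta/2$. Let $k^+$ be the least element of $A$ larger than $k$, with $k^+=k$ if there is none, and set $N_k=H_{k^+}$.

For $k\geq1$, let $g_k$ be the uniform density on $[1,1+1/H_k]$. Let $f_1$ be the uniform density on $[1,2]$. For $k\geq2$, let $f_k$ be the uniform density, of height $H_k$, on
\[
\bigcup_{j=0}^{N_k-1}\Bigl[1+\frac j{N_k},\ 1+\frac j{N_k}+\frac1{N_kH_k}\Bigr].
\]
The densities of $F$ and $G$ are
\[
f=\Bigl(1-\sum_{k\in A'}w_k\Bigr)f_1+\sum_{k\in A'}w_kf_k,\qquad g=\Bigl(1-\sum_{k\in A}w_k\Bigr)g_1+\sum_{k\in A}w_kg_k.
\]
For distributions or vectors with values in $[1,2]$, Lemma~\ref{range} gives
\begin{equation}\label{simple}
D(x)\geq4R(y)\implies x\geq_Ly.
\end{equation}
Since $f\geq1/2$ on $[1,2]$, we have $D(F)\geq1/8\geq4/H_1=4R(G)$, so $F\geq_LG$. On the support of $G$ we have $yg(y)\geq H_1/2\geq1+G(y)$. Hence $U^{-1}(G(y))/y=(1+G(y))/y$ is nondecreasing there. Together with the bound on $\sum w_k$, this proves part 3.

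\medskip\noindent\emph{Almost equal samples.}
Fix $n\geq2$. For $k>n$, the weighted component of index $k$ has $L^n$ norm
\[
w_kH_k^{1-1/n}=\delta2^{-k}H_k^{1/(k-1)-1/n}\leq2^{-k}.
\]
In either mixture, the weighted components of index less than $n$ have a sum bounded by $H_{n-1}$. So the mixture with no component of index $n$ has $L^n$ norm at most $2H_{n-1}$. By part 1 of Lemma~\ref{ball}, a sample $\bZ$ from that mixture satisfies
\begin{equation}\label{without}
P(R(\bZ)\leq t)\leq(8H_{n-1}^2t)^{n-1},\qquad t>0.
\end{equation}
This applies to $\bX$ when $n\in A$, and to $\bY$ when $n\in A'$.

For lower bounds, we require all observations to come from one component and use part 3 of Lemma~\ref{ball}. If $k\in A$, $k\leq n$ and $t\leq1/H_k$, this gives $P(R(\bY)\leq t)\geq w_k^n(H_kt)^{n-1}$. Now $w_k^{n/(n-1)}\geq w_k^{k/(k-1)}$, and the weight of $g_1$ is at least $1/2$. Therefore
\begin{equation}\label{withG}
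P(R(\bY)\leq t)\geq(B_kt)^{n-1}\quad\text{if }k\in A\cup\{1\},\ k\leq n,\ t\leq1/H_k.
\end{equation}
If $n\in A'$ and $t\leq1/(N_nH_n)$, summing over the $N_n$ intervals of $f_n$ gives
\begin{equation}\label{withF}
P(R(\bX)\leq t)\geq N_n(w_n/N_n)^n(N_nH_nt)^{n-1}=(B_nt)^{n-1}.
\end{equation}

\medskip\noindent\emph{Dominance for $n\in A$.}
By (c) and \eqref{simple}, it suffices to prove that
\[
P(D(\bX)\leq4t)\leq P(R(\bY)\leq t),\qquad t>0.
\]
The right-hand side equals $1$ if $t\geq1/H_1$. Otherwise, let $k$ be the largest element of $A\cup\{1\}$ with $k\leq n$ and $t\leq1/H_k$. By \eqref{withG}, we need only bound the left-hand side by $(B_kt)^{n-1}$.

If $k=n$, then \eqref{without} and \eqref{growth} give
\[
P(D(\bX)\leq4t)\leq P(R(\bX)\leq4nt)\leq(32nH_{n-1}^2t)^{n-1}\leq(B_nt)^{n-1}.
\]

If $k<n$, then $k<k^+\leq n$, and $t>1/H_{k^+}$ by the choice of $k$. Every $j\in A'$ with $j>k$ has $N_j\geq H_{k^+}>1/t$. By periodicity, $f_j$ gives an interval of length $t$ a mass at most $\lceil tN_j\rceil/N_j\leq2t$. The other components of $f$ have height at most $H_{k-1}$. Hence every interval of length $t$ has $F$-probability at most $2H_{k-1}t$. Part 2 of Lemma~\ref{ball} and \eqref{growth} now give
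\[
P(D(\bX)\leq4t)\leq(2C_0H_{k-1}t)^{n-1}\leq(B_kt)^{n-1}.
\]

\medskip\noindent\emph{Failure for $n\in A'$.}
Let $I\in\mathcal I_n$ be sensitive, and define
\[
\iota(t)=\sup\{I(x):x\in[1,2]^n,\ R(x)\leq t\}.
\]
By \eqref{simple} and $D\geq R/n$,
\begin{equation}\label{sandwich}
\iota\bigl(R(x)/(4n)\bigr)\leq I(x)\leq\iota(R(x)),\qquad x\in[1,2]^n.
\end{equation}
In particular, the nondecreasing function $\iota$ is finite near $0$. If it were constant on some interval $(0,t_0]$, then \eqref{sandwich} and scale invariance would contradict sensitivity. So there are arbitrarily small $t>0$ with $\iota(t)<\iota(2t)$.

Take such a $t\leq1/(N_nH_n)$. By \eqref{sandwich}, $I(\bY)\leq\iota(t)$ implies $R(\bY)<8nt$. Using \eqref{without}, \eqref{growth} and \eqref{withF}, we conclude that
\[
P(I(\bY)\leq\iota(t))\leq(64nH_{n-1}^2t)^{n-1}<(B_nt)^{n-1}\leq P(I(\bX)\leq\iota(t)).
\]
Thus $I(\F_n)\not\geq_{st}I(\G_n)$.
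\end{proof}

For example, dominance may hold exactly at the prime sample sizes, or at every size except $n=1000$, or up to $n=1000$ and never again.

\subsection{A further remark}

One might try to strengthen Theorem~\ref{sets} by prescribing a strict reversal at some sample sizes and dominance at others. This is impossible for distributions on $[1,2]$, because the moment condition of Theorem~\ref{obstruction} is again an obstacle.

\begin{proposition}
Let $m,n\geq2$ and $k=\min(m,n)$. Assume that $(X_2+\cdots+X_k)^{-1}$ and $(Y_2+\cdots+Y_k)^{-1}$ are integrable. If $F\succeq_nG$ and $G\succeq_mF$, then $I(\F_n)=_dI(\G_n)$ for every $I\in\mathcal I_n$, and likewise at sample size $m$.
\end{proposition}
\begin{proof}
For $\ell\geq k$ and $x\in(0,\infty)^\ell$, let $T_\ell(x)$ be the average of $x_i/S_K$ over all index sets $K$ of size $k-1$ and all $i\notin K$, where $S_K=\sum_{j\in K}x_j$. This is a positive multiple of $\sum_K(S/S_K-1)$. It is symmetric and scale invariant. It is also strictly convex on $\{S=1\}$, because the sums $S_K$ determine $x$. Hence $T_\ell\in\mathcal I_\ell$, and $x>_Ly$ implies $T_\ell(x)>T_\ell(y)$.

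The expectation $\E T_\ell(\F_\ell)=\mu_X\E[(X_2+\cdots+X_k)^{-1}]$ is finite and does not depend on $\ell$, and the same is true for $G$. The two assumed relations therefore give $\E T_n(\bX)=\E T_n(\bY)$.

Two laws on a Polish space with a closed partial order can be coupled monotonically whenever they are ordered on all Borel upper sets \citep{strassen,kko}. Applied to the sorted and normalized samples, this gives a coupling with $\bX\geq_L\bY$. Then $T_n(\bX)=T_n(\bY)$ almost surely, so the two samples have the same Lorenz curve almost surely. The argument at size $m$ is the same.
\end{proof}

\section{Application to tests}
\label{sec:tests}

Consider the null hypothesis that $F$ is a rescaling of a known $G$, against the alternative $F>_LG$. An \emph{inequality test} rejects when $I(\F_n)>z$, for some $I\in\mathcal I_n$ and some $z$ such that the size $\alpha=P(I(\G_n)>z)$ is less than $1$. By the result of \cite{lao}, these tests are unbiased against the alternatives that satisfy $F\geq_*G$. Since $\alpha<1$ forces $z\geq I(\mathbf 1)$, Theorem~\ref{threshold} has the following consequence for the full alternative.

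\begin{corollary}
Let $G$ have finite mean and a density with $g(y)\sim cy^{a-1}$ as $y\to0$, where $a,c>0$, and let $n\geq2$.
\begin{enumerate}
\item If $n<1+1/a$ and $\eta\in(0,1)$, there is one alternative at which every inequality test has power at most $\eta$ times its size.
\item If $n=1+1/a$, there is one alternative at which no inequality test has power greater than its size.
\item If $n>1+1/a$, then for each alternative there is a critical value at which the Gini test has power greater than its size.
\end{enumerate}
\end{corollary}

The corollary applies to the gamma and Weibull distributions with shape parameter $a$, and to the beta distributions with first parameter $a$. For the exponential distribution, complete reversal is possible at $n=2$ only. For the chi-squared distribution with one degree of freedom it is possible at $n=2$ and $n=3$ only, and for the Weibull distribution with shape $0.1$ exactly when $2\leq n\leq11$.

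Theorem~\ref{sets} limits what can be learned by checking particular sample sizes. Given $n_0\geq2$, take $A$ to contain every $n\geq2$ except $n_0$. For the resulting pair, every inequality test has power at least equal to its size whenever $n\neq n_0$. At $n=n_0$, every sensitive index has a critical value at which the probability of rejection is smaller under $F$ than under $G$.

\begin{thebibliography}{99}

\bibitem[Arendarczyk et~al.(2022)]{akp}
Arendarczyk, M., Kozubowski, T.J., Panorska, A.K., 2022. The Greenwood statistic, stochastic dominance, clustering and heavy tails. Scandinavian Journal of Statistics 49, 331--352.

\bibitem[Bahadur and Savage(1956)]{bahadur}
Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. Annals of Mathematical Statistics 27, 1115--1122.

\bibitem[Baz et~al.(2024)]{baz}
Baz, J., Pellerey, F., D\'iaz, I., Montes, S., 2024. Stochastic ordering of variability measure estimators. Statistics, doi:10.1080/02331888.2023.2299395.

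\bibitem[Giovagnoli and Wynn(1995)]{gw}
Giovagnoli, A., Wynn, H.P., 1995. Multivariate dispersion orderings. Statistics \& Probability Letters 22, 325--332.

\bibitem[Kamae et~al.(1977)]{kko}
Kamae, T., Krengel, U., O'Brien, G.L., 1977. Stochastic inequalities on partially ordered spaces. Annals of Probability 5, 899--912.

\bibitem[Lando et~al.(2021)]{lao}
Lando, T., Arab, I., Oliveira, P.E., 2021. Transform orders and stochastic monotonicity of statistical functionals. arXiv:2112.02383.

\bibitem[Marshall et~al.(2011)]{moa}
Marshall, A.W., Olkin, I., Arnold, B.C., 2011. Inequalities: Theory of Majorization and Its Applications, 2nd ed. Springer, New York.

\bibitem[Marshall et~al.(1967)]{mop}
Marshall, A.W., Olkin, I., Proschan, F., 1967. Monotonicity of ratios of means and other applications of majorization, in: Shisha, O. (Ed.), Inequalities. Academic Press, New York, pp. 177--190.

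\bibitem[Shaked and Shanthikumar(2007)]{ss}
Shaked, M., Shanthikumar, J.G., 2007. Stochastic Orders. Springer, New York.

\bibitem[Skowronek et~al.(2024)]{skowronek}
Skowronek, K., Arendarczyk, M., Zimroz, R., Wy{\l}oma\'nska, A., 2024. Modified Greenwood statistic and its application for statistical testing. arXiv:2405.11834.

\bibitem[Strassen(1965)]{strassen}
Strassen, V., 1965. The existence of probability measures with given marginals. Annals of Mathematical Statistics 36, 423--439.

\end{thebibliography}

\end{document}
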